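# Error Bounds for Maximal Coding Rate Reduction with Linear Encoders: Two Classes versus Three

Claude

*Autonomous unpublished manuscript*

## Abstract

The regularized maximal coding rate reduction (MCR²) objective was recently shown to satisfy a local error bound when the features are free variables. That bound passes to encoders with a positive definite neural tangent kernel. We study how much of it survives without this condition, for linear encoders and near global maximizers. With two classes, the error bound holds for every data set. With three or more classes, it can fail at every regularization level for which the objective takes positive values. For feature dimension $d$ divisible by three, we construct whitened data of dimension $O(d^2)$ for which no Hölder exponent above $2^{-d^2/9}$ is valid. This is nearly the worst case: for a fixed number of classes and input dimension polynomial in $d$, an exponent $2^{-O(d^2\log d)}$ is always valid. On our examples, gradient ascent from a Gaussian start approaches the degenerate maximizers with positive probability, at a sublinear rate that we determine exactly.

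## 1 Introduction

The MCR² objective (Yu et al., 2020; Chan et al., 2022) rewards features that are diverse as a whole and compressible within each class. Its geometry is well understood when the features are optimized directly. Wang et al. (2024) described its maximizers. For sufficiently weak regularization, Wang, Chen, Liu and Jiang (2026) then proved that the distance to the local maximizers is locally bounded by a multiple of the gradient norm. This error bound gives linear convergence of gradient ascent.

In practice the features come from an encoder. Remark 1 of Wang et al. (2026) transfers the error bound to the encoder's parameters under regularity conditions that hold when the neural tangent kernel is positive definite. For $N$ samples and $d$ features, positive definiteness requires at least $dN$ parameters. The authors leave the further analysis of parameterized features to future work. This raises the question of whether the structure of MCR² gives a useful error bound, perhaps with a Hölder exponent, when the kernel is singular. We answer it at the global maximizers of a linear encoder. This model also covers training the last linear layer of a network whose other layers are frozen.

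### 1.1 Main Contributions

- For $K\ge3$ classes, we construct orbits of global maximizers whose best error-bound exponent is $1/(2^{d^2/9+1}-1)$, where $d$ is any multiple of three. A second family has a unique global maximizer up to rotation and exponent $2^{-\Theta(d)}$. The data are whitened. The class proportions and coding precision are arbitrary, and the regularization only has to allow a positive objective value (Theorem 1).

- We show that these examples are nearly extremal. For $K=2$, the exponent is always one (Theorem 2). For any $K$ and input dimension $n$, it is at least $(Kdn)^{-O(K^4d^2)}$ (Theorem 3).

- We find the exact rate at which fixed-step gradient ascent approaches the degenerate orbits, for almost every start in their basins (Corollary 1).

The main tool embeds any system of bilinear equations, with one equation for each pair of unknown vectors, into a three-class MCR² problem. The embedding preserves the order of vanishing of the residual.

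### 1.2 Related Works

**MCR² and linear feature extraction.** The closest results are those of Wang et al. (2024, 2026). For two classes, simultaneous diagonalization of the class covariances is classical (Fukunaga and Koontz, 1970); see Chen and Kortje (2024) for divergence criteria. Theorem 2 adds a stability statement that allows singular covariances, ties and rank-deficient maximizers.

**Error bounds and their exponents.** Repeated squaring is the standard source of exponentially small exponents (Kollár, 1999; Sturm, 2000). Encoding equations in configurations of subspaces goes back to von Staudt and Mnëv (1988). We use both ideas. The difficulty is to realize them exactly in MCR², where only the class covariances can be chosen.

General effective Łojasiewicz bounds are exponential in the number of variables (D'Acunto and Kurdyka, 2005; Basu and Mohammad-Nezhad, 2022), which here is $dn$. Theorem 3 combines the minimal-gradient curves of D'Acunto and Kurdyka with a component count of Basu et al. (2010) to get polynomial dependence on $n$. Recent work on exponents under other parameterizations includes Josz and Ouyang (2026), Ding (2026) and Elhishi et al. (2026).

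**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $[A,B]=AB-BA$. The orthogonal group is $\mathcal O^d$, and $\mathrm{BlkD}$ denotes a block diagonal matrix. The relation $a\asymp b$ means $cb\le a\le Cb$. Positive constants $c,C$ may depend on the instance unless stated otherwise.

## 2 Main Results

### 2.1 Problem Setup

Let class $k\in[K]$ have $N_k$ samples, and put $\pi_k=N_k/N$. Given a coding precision $\epsilon>0$, let $\alpha=d/(N\epsilon^2)$. For $Z=[Z_1\ \cdots\ Z_K]\in\mathbb R^{d\times N}$ and $\lambda>0$, the objective is
$$
F(Z)=\frac12\log\det(I+\alpha ZZ^T)-\sum_{k=1}^K\frac{\pi_k}2\log\det\Big(I+\frac{\alpha}{\pi_k}Z_kZ_k^T\Big)-\frac\lambda2\|Z\|_F^2 .
$$
Given data $X=[X_1\ \cdots\ X_K]\in\mathbb R^{n\times N}$, we study
$$
\max_{W\in\mathbb R^{d\times n}}\ G(W):=F(WX). \tag{1}
$$
We assume $\operatorname{rank}X=n$. This loses nothing, since $G$ depends only on the restriction of $W$ to the range of $X$. Let $G^*$ be the optimal value and $\mathcal W$ the set of global maximizers. This set is compact and is a union of *orbits* $\{QW:Q\in\mathcal O^d\}$.

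The data are *whitened* if $XX^T=I$. The neural tangent kernel $X^TX\otimes I_d$ is then an orthogonal projector, and it is positive definite exactly when $n=N$. For whitened data, $\nabla G$ is Lipschitz with constant $L_F=\lambda+9\alpha/2$, because $\nabla F$ is (Wang et al., 2026, Lemma 5).

**Definition 1.** An error bound with exponent $\gamma\in(0,1]$ holds near $\mathcal S\subseteq\mathcal W$ if there are $\kappa,\delta>0$ such that
$$
\operatorname{dist}(W,\mathcal W)\le\kappa\|\nabla G(W)\|_F^{\gamma}\qquad\text{whenever }\operatorname{dist}(W,\mathcal S)\le\delta .
$$

Our examples require
$$
0<\frac\lambda\alpha<\sup_{s>0}\frac{\log(1+s)-\pi_{\min}\log(1+s/\pi_{\min})}{s}. \tag{2}
$$
For all larger $\lambda$, the zero matrix maximizes $F$, by subadditivity of $S\mapsto\log\det(I+S)$ on positive semidefinite matrices.

### 2.2 Main Theorems

**Theorem 1.** *Let $K\ge3$ and $m\ge1$, and choose one of*

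*(i) $d=4m+1$, $\ n=9m+1$, $\ q=2^{m+1}$;*

*(ii) $d=3m$, $\ n=3m^2+3m$, $\ q=2^{m^2+1}$.*

*For any class sizes $N_k\ge n$ and any $\epsilon,\lambda$ satisfying (2), there are whitened data and an isolated orbit $\mathcal S\subseteq\mathcal W$ such that an error bound with exponent $\gamma$ holds near $\mathcal S$ if and only if*
$$
\gamma\le\frac1{q-1}.
$$
*In case (i), $\mathcal S=\mathcal W$.*

Every nonzero eigenvalue of the kernel equals one in these examples, so the degeneracy does not come from ill-conditioning. The next two theorems show that three classes are necessary and that the exponent in case (ii) is close to the smallest possible.

**Theorem 2.** *Let $K=2$. For all data, all $d$ and all $\epsilon,\lambda>0$, an error bound with exponent one holds near $\mathcal W$.*

**Theorem 3.** *There is an absolute constant $C$ such that every instance of (1) with $K\ge2$ satisfies an error bound near $\mathcal W$ with exponent $(Kdn)^{-CK^4d^2}$.*

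**Remark 1 (The parameter count).** For balanced classes and any integer $r\ge0$, Theorem 1 also holds with feature dimension $d+Kr$, input dimension $n+Kr$, class sizes $n+r$ and the same $q$; see Appendix B.1. The ratio of parameters to feature entries is then $(n+Kr)/(Kn+Kr)$, which tends to one. The failure therefore persists when the kernel has almost full rank. This does not contradict Remark 1 of Wang et al. (2026), which concerns parameters that realize a maximizer of $F$ itself.

**Corollary 1.** *In the setting of Theorem 1, let $W^{t+1}=W^t+\eta\nabla G(W^t)$ with $0<\eta\le1/L_F$, and let $W^0$ have an everywhere positive density. The event $\operatorname{dist}(W^t,\mathcal S)\to0$ has positive probability. Almost surely on this event, as $t\to\infty$,*
$$
\operatorname{dist}(W^t,\mathcal W)\asymp t^{-1/(q-2)},\qquad G^*-G(W^t)\asymp t^{-q/(q-2)},
$$
*with constants that may depend on $W^0$.*

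In case (i), this covers almost every run that converges to a global maximizer.

A lower bound also holds for every method with the sufficient-ascent property $G(W^{t+1})-G(W^t)\ge\mu_1\|W^{t+1}-W^t\|_F^2$ used by Wang et al. (2026). By Cauchy–Schwarz, such a method satisfies $\|W^T-W^0\|_F^2\le T(G^*-G(W^0))/\mu_1$. Our examples contain points at every small distance $\delta$ from $\mathcal S$ with gap $O(\delta^q)$. From these points, halving the distance takes $\Omega(\mu_1\delta^{2-q})$ steps. We make no claim about methods that take long, non-monotone steps, such as that of Davis et al. (2024).

## 3 Proof Overview of Main Results

### 3.1 Proof Sketch of the Lower Bound

**Step 1: A manifold of maximizers.** Split $\mathbb R^n$ into $d$ blocks, and make every class covariance a multiple of the identity on each block. The $K$ multiples form the *profile* of the block. For $K\ge3$, infinitely many nearby profiles have the same optimal value. With such profiles, a maximizer is a choice of one subspace $V_i$ in each block, with total dimension $d$.

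**Step 2: Couplings that preserve criticality.** Add a small multiple of a matrix $\Phi_{ij}$ to block $(i,j)$ of each covariance. We choose the $K$ multiples so that every configuration with $V_i\perp\Phi_{ij}V_j$ for all $i\neq j$ remains exactly critical and keeps its value.

**Step 3: Violations are penalized.** For nearby profiles, violating these equations lowers the objective, even after optimizing all normal directions. The objective gap is comparable to the squared residual plus the squared distance to the manifold. The Taylor remainders are small relative to this quantity, so they do not hide high orders of vanishing.

**Step 4: Repeated squaring.** A triangle of blocks squares one variable. We chain $d^2/9$ edge-disjoint triangles.

### 3.2 Proof Sketch of the Positive Results

With two classes, the whitened covariances commute. A log-determinant inequality with a commutator remainder then gives quadratic growth.

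For general $K$, the exponent is controlled by a curve on which the gradient norm is minimal in each level set. We bound the branching of this curve by counting connected components of a complex algebraic set. That set is defined through only $O(K^4d^2)$ polynomials of degree at most two.

## 4 Conclusions

For linear encoders, the MCR² error bound at global maximizers always holds with two classes and can fail with three. For fixed $K\ge3$, under (2), and with input dimension allowed to grow polynomially in $d$, the worst exponent lies between $2^{-O(d^2\log d)}$ and $2^{-\Omega(d^2)}$. We have not removed the logarithm. Our examples are specially constructed, and we do not claim that typical data behave in this way.

## References

- S. Basu and A. Mohammad-Nezhad. Improved effective Łojasiewicz inequality and applications. arXiv:2211.10034, 2022.
- S. Basu, D. V. Pasechnik and M.-F. Roy. Bounding the Betti numbers and computing the Euler–Poincaré characteristic of semi-algebraic sets defined by partly quadratic systems of polynomials. *J. Eur. Math. Soc.*, 2010. arXiv:0708.3522.
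- E. Bierstone and P. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS*, 1988.
- K. H. R. Chan, Y. Yu, C. You, H. Qi, J. Wright and Y. Ma. ReduNet: A white-box deep network from the principle of maximizing rate reduction. *JMLR*, 2022.
- B. Chen and J. Kortje. Divergence maximizing linear projection for supervised dimension reduction. arXiv:2408.05827, 2024.
- D. D'Acunto and K. Kurdyka. Explicit bounds for the Łojasiewicz exponent in the gradient inequality for polynomials. *Ann. Polon. Math.*, 2005.
- D. Davis, D. Drusvyatskiy and L. Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv:2409.19791, 2024.
- L. Ding. Growth and error bounds for overparameterized Burer–Monteiro formulations of semidefinite programs. arXiv:2612.00572, 2026.
- A. Elhishi, C. Roux and A. d'Aspremont. Sharp worst-case Kurdyka–Łojasiewicz exponents for deep matrix factorization. arXiv:2612.01289, 2026.
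- K. Fukunaga and W. Koontz. Application of the Karhunen–Loève expansion to feature selection and ordering. *IEEE Trans. Comput.*, 1970.
- H. Hironaka. Subanalytic sets. In *Number Theory, Algebraic Geometry and Commutative Algebra*, 1973.
- C. Josz and W. Ouyang. Computing Kurdyka–Łojasiewicz exponents via composition and symmetry. arXiv:2602.22553, 2026.
- J. Kollár. An effective Łojasiewicz inequality for real polynomials. arXiv:math/9904161, 1999.
- N. Mnëv. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. *Lecture Notes in Math.* 1346, 1988.
- Q. Rebjock and N. Boumal. Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. *Math. Program.*, 2024.
- J. Sturm. Error bounds for linear matrix inequalities. *SIAM J. Optim.*, 2000.
- S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi and B. Recht. Low-rank solutions of linear matrix equations via Procrustes flow. *ICML*, 2016.
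- P. Wang, H. Liu, D. Pai, Y. Yu, Z. Zhu, Q. Qu and Y. Ma. A global geometric analysis of maximal coding rate reduction. *ICML*, 2024.
- P. Wang, P. Chen, H. Liu and R. Jiang. A local geometric analysis of maximal coding rate reduction via error bounds. arXiv:2610.05072, 2026.
- Y. Yu, K. H. R. Chan, C. You, C. Song and Y. Ma. Learning diverse and discriminative representations via the principle of maximal coding rate reduction. *NeurIPS*, 2020.

# Appendices

Rescaling $W$ and replacing $\lambda$ by $\lambda/\alpha$, we assume $\alpha=1$. For a family $y=(y_k)_{k\in[K]}$, write $\mathbb E[y]=\sum_k\pi_ky_k$. Operations on such families are entrywise. Put $\Sigma_k=X_kX_k^T/\pi_k$ and $\Sigma_0=\mathbb E[\Sigma]=XX^T$. With $T_k=W\Sigma_kW^T$,
$$
2G(W)=\log\det(I+\mathbb E[T])-\mathbb E[\log\det(I+T)]-\lambda\operatorname{tr}\mathbb E[T]. \tag{3}
$$
Any matrices $\Sigma_k\succeq0$ with $\operatorname{rank}\Sigma_k\le N_k$ and $\Sigma_0\succ0$ arise from data. Whitening replaces $(W,X)$ by $(W\Sigma_0^{1/2},\Sigma_0^{-1/2}X)$, which preserves orbits and exponents. We write $f=G^*-G$.

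## A Technical Ingredients

### A.1 Preliminary Results

A *profile* is a vector $\mu\in\mathbb R_{\ge0}^K$ with $\mathbb E[\mu]=1$. Define
$$
g_\mu(s)=\log(1+s)-\mathbb E[\log(1+s\mu)]-\lambda s,\qquad v(\mu)=\max_{s\ge0}g_\mu(s).
$$
Note that $g_\mu(0)=0$ and $g_\mu'(0)=-\lambda$. Call $\mu$ *regular* if $g_\mu$ has at most one positive global maximizer, and $g_\mu''<0$ there if it exists.

**Lemma 1.** *A profile with at most two distinct entries is regular.*

*Proof.* If the entries are $a$ and $b$, then $\mathbb E[\mu]=1$ gives
$$
g_\mu'(s)=\frac{-\chi(s)}{(1+s)(1+as)(1+bs)},\qquad \chi(s)=\lambda(1+s)(1+as)(1+bs)-(a-1)(1-b)s .
$$
Since $\max\{a,b\}\ge1$, the polynomial $\chi$ is strictly convex on $[0,\infty)$. At a positive maximizer of $g_\mu$, it changes sign from negative to positive. This happens at most once, and $\chi'>0$ there. ∎

Without its last term, the next inequality is a consequence of the Golden–Thompson inequality.

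**Lemma 2.** *Let $\Sigma\succeq0$ have orthonormal eigenpairs $(\mu_j,e_j)$, and let $\rho>0$. There is $c>0$ such that every $M\succeq0$ with $\|M\|\le\rho$ and orthonormal eigenpairs $(s_a,u_a)$ satisfies*
$$
\log\det(I+M\Sigma)\ge\sum_{j,a}p_{ja}\log(1+s_a\mu_j)+c\|[M,\Sigma]\|_F^2,\qquad p_{ja}:=(e_j^Tu_a)^2 .
$$

*Proof.* For $t>0$, put $Y=\Sigma(I+t\Sigma)^{-1}$, $R=(I+YM)^{-1}Y$ and $E=[M,R]$. The matrix $R$ is symmetric and vanishes on $\ker\Sigma$.

First let $\Sigma\succ0$, so that $R=(\Sigma^{-1}+tI+M)^{-1}$. The operator $\mathcal A(U)=(\Sigma^{-1}+tI)U+UM$ has eigenvectors $e_ju_a^T$ and eigenvalues $\mu_j^{-1}+t+s_a$. We have $I-\mathcal A(R)=E$ and $\langle R,\mathcal A(R)\rangle=\operatorname{tr}R$. Hence
$$
\langle E,\mathcal A^{-1}E\rangle=\sum_{j,a}\frac{p_{ja}}{\mu_j^{-1}+t+s_a}-\operatorname{tr}R .
$$
Integrate over $t>0$, using that $(p_{ja})$ is doubly stochastic. Since $\mu_j^{-1}+t+s_a\le(1+\rho)(\mu_j^{-1}+t)$ for $t\ge1$, we obtain
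$$
\log\det(I+M\Sigma)-\sum_{j,a}p_{ja}\log(1+s_a\mu_j)\ge\frac1{1+\rho}\int_1^2\|Y^{1/2}E\|_F^2\,dt .
$$
By continuity, this also holds for singular $\Sigma$.

The matrix $E$ is skew-symmetric and its compression to $\ker\Sigma$ is zero. Thus $\|Y^{1/2}E\|_F\ge c\|E\|_F$ for $t\in[1,2]$. The claim follows from the identities
$$
(I+YM)E(I+MY)=[M,Y],\qquad (I+t\Sigma)[M,Y](I+t\Sigma)=[M,\Sigma].\qquad∎
$$

### A.2 Commuting Covariances

**Proposition 1.** *Let $\mathbb R^n=\bigoplus_iE_i$ be an orthogonal decomposition with projectors $\Pi_i$. Suppose $\Sigma_k=\sum_i\mu^i_k\Pi_i$, where the $\mu^i$ are distinct regular profiles. Then $W^TW$ is block diagonal for every $W\in\mathcal W$, and $f(W)\ge c\operatorname{dist}^2(W,\mathcal W)$ near $\mathcal W$.*

*Proof.* Let $W$ be near $\mathcal W$, and put $\delta=\sqrt{f(W)}$, $M=W^TW$ and $\bar M=\sum_i\Pi_iM\Pi_i$. Since the profiles are distinct, $\sum_k\|[M,\Sigma_k]\|_F^2\ge c\|M-\bar M\|_F^2$. Take an orthonormal basis $(e_j)$ adapted to the blocks, and let $g_j$ be the function $g_\mu$ of the block containing $e_j$. Lemma 2 gives
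$$
2G(W)\le\sum_{j,a}p_{ja}g_j(s_a)-c\|M-\bar M\|_F^2 .
$$

Choose $s_0>0$ so that $g_j(s)\le-\lambda s/2$ on $[0,s_0]$ for all $j$. By Birkhoff's theorem, the part of the sum with $s_a>s_0$ is a convex combination of sums $\sum_{a:s_a>s_0}g_{j(a)}(s_a)$ with distinct indices $j(a)$. Each has at most $d$ terms and is therefore a value of $2G$.

Let $W_1$ be the truncated SVD of $W$ that retains the singular values above $\sqrt{s_0}$, and let $r$ be its rank. We have shown
$$
2\delta^2\ge\frac\lambda2\|W-W_1\|_F^2+c\|M-\bar M\|_F^2 .
$$
The case $\delta=0$ proves the first claim.

Let $M_2$ be a best approximation of $\bar M$ of rank at most $r$, chosen block diagonal and positive semidefinite. Then
$$
\|M_2-W_1^TW_1\|_F\le2\|\bar M-W_1^TW_1\|_F=O(\delta).
$$
Fact 1 gives $W_2$ with $W_2^TW_2=M_2$ and $\|W_2-W_1\|_F=O(\delta)$. The function $\sqrt f$ is Lipschitz, because $f\ge0$ has a Lipschitz gradient. So $f(W_2)=O(\delta^2)$.

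Take an SVD of $W_2$ whose right singular vectors lie in blocks. Then $2G(W_2)$ is a sum of at most $d$ terms $g_{\mu^i}(\sigma^2)$, one for each nonzero singular value $\sigma$. Move each $\sigma$ to a nearest nonnegative maximizer of its term, and call the result $W_3$. These maximizers are nondegenerate, by regularity and $g_\mu'(0)<0$. Hence
$$
c\|W_3-W_2\|_F^2\le G(W_3)-G(W_2)\le f(W_2)=O(\delta^2).
$$
Finally, $2G(W_3)$ is a sum of at most $d$ numbers $v(\mu^i)$, so it lies in a fixed finite set. For small $\delta$, this forces $W_3\in\mathcal W$. ∎

### A.3 Embedding Bilinear Equations

Let $\mu^1,\dots,\mu^d$ be regular profiles with positive values, attained at $s_1,\dots,s_d$. Define
$$
t^i=s_i\mu^i,\qquad \omega^i=\frac1{1+s_i}-\lambda-\frac1{1+t^i},\qquad a_{ij}=-\mathbb E[\omega^it^j],
$$
$$
h_{ij}(y)=\mathbb E\Big[\frac{y^2}{(1+t^i)(1+t^j)}\Big]-\frac{(\mathbb E[y])^2}{(1+s_i)(1+s_j)}\qquad(y\in\mathbb R^K).
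$$
From $g'_{\mu^i}(s_i)=0$ and $\mathbb E[\omega^i(1+t^i)]=-\lambda(1+s_i)$, and by differentiating $g_{\mu^i}$ twice, we get
$$
\mathbb E[\omega^it^i]=0,\qquad \mathbb E[\omega^i]=-\lambda(1+s_i),\qquad h_{ii}(t^i)=s_i^2g''_{\mu^i}(s_i)<0. \tag{4}
$$

**Lemma 3.** *Let $K\ge3$ and assume (2). There are distinct regular profiles $\mu^1,\dots,\mu^d$, with positive entries and a common value $v>0$, such that the following holds for all $i\ne j$. We have $a_{ij}>0$, and there is $\xi^{ij}=\xi^{ji}\in\mathbb R^K$ with*
$$
\mathbb E[\omega^i\xi^{ij}]=\mathbb E[\omega^j\xi^{ij}]=0 \tag{5}
$$
*and, for all real $z,\beta,\beta'$,*
$$
h_{ij}(z\xi^{ij}+\beta t^j+\beta't^i)-a_{ij}\beta^2-a_{ji}\beta'^2\le-c\big(z^2+(\beta+\beta')^2\big). \tag{6}
$$

*Proof.* *Choice of profiles.* The profile supported on a smallest class is regular by Lemma 1 and has positive value by (2). The functions $g_\mu$ vary continuously in $C^2$ on compact intervals and are bounded above by $\log(1+s)-\lambda s$. So all nearby profiles are regular with positive value, and their maximizers vary continuously.

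Since $K\ge3$, these profiles include a closed two-dimensional disc of profiles with positive entries. A continuous function on a disc has an infinite level set. Indeed, if it is nonconstant, it attains an intermediate value on each of infinitely many paths that share only their endpoints. Take an infinite level set of $v(\cdot)$ and an accumulation point $\bar\mu$ of it. We choose distinct $\mu^i$ in this level set, sufficiently close to $\bar\mu$.

*The sign of $a_{ij}$.* Strict concavity of the logarithm gives
$$
0\ge g_{\mu^j}(s_i)-g_{\mu^i}(s_i)>-s_i\,\mathbb E\Big[\frac{\mu^j-\mu^i}{1+t^i}\Big]=s_i\,\mathbb E[\omega^i(\mu^j-\mu^i)]=-\frac{s_i}{s_j}a_{ij}.
$$
Thus $a_{ij}>0$. By (4), the following vector satisfies (5):
$$
\xi^{ij}=\mathbf 1-\frac{\lambda(1+s_i)}{a_{ij}}\,t^j-\frac{\lambda(1+s_j)}{a_{ji}}\,t^i .
$$

*The quadratic form.* With $y=z\xi^{ij}+\beta t^j+\beta't^i$, the left side of (6) equals
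$$
\Gamma(y):=h_{ij}(y)-\frac{(\mathbb E[\omega^iy])^2}{a_{ij}}-\frac{(\mathbb E[\omega^jy])^2}{a_{ji}} .
$$
For every $y$, the associated bilinear form satisfies
$$
\Gamma(y,t^j-t^i)=\mathbb E\Big[y\Big(\frac1{1+t^i}-\frac1{1+t^j}-\frac1{1+s_i}+\frac1{1+s_j}+\omega^i-\omega^j\Big)\Big]=0 .
$$
Modulo $t^j-t^i$, our vector $y$ equals $z\mathbf 1+bt^i$, where $b-(\beta+\beta')$ is a fixed multiple of $z$. It therefore suffices to show that $\Gamma(z\mathbf 1+bt^i)$ is negative definite in $(z,b)$. By (4),
$$
\Gamma(z\mathbf 1+bt^i)\le h_{ij}(z\mathbf 1+bt^i)-\frac{\lambda^2(1+s_i)^2}{a_{ij}}z^2 .
$$
Let $\mu^i,\mu^j\to\bar\mu$. The coefficients of the first term remain bounded, and its $b^2$ coefficient has a negative limit by (4). Also $a_{ij}\to0^+$, so the total $z^2$ coefficient tends to $-\infty$. The form is thus negative definite for profiles sufficiently close to $\bar\mu$. ∎

Fix these profiles. Let $\mathbb R^n=E_1\oplus\dots\oplus E_d$ with $E_i=\mathbb R^{n_i}$ and $n_i\ge1$. Define
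$$
\mathcal M=\Big\{W\in\mathbb R^{d\times n}:\ W^TW=\mathrm{BlkD}(s_1P_1,\dots,s_dP_d),\ \ \sum_i\operatorname{rank}P_i=d\Big\},
$$
where $P_i$ ranges over orthogonal projectors on $E_i$. This set is a finite union of orbits of $\mathcal O^d\times\prod_i\mathcal O^{n_i}$. Each is a compact analytic manifold.

**Proposition 2.** *Let $K\ge3$ and assume (2). For any matrices $\Phi_{ij}=\Phi_{ji}^T\in\mathbb R^{n_i\times n_j}$, $i\ne j$, there are $\Sigma_1,\dots,\Sigma_K\succ0$ and $\delta>0$ with the following properties. If $\operatorname{dist}(W,\mathcal M)\ge\delta$, then $2G(W)<dv$. Otherwise,*
$$
dv-2G(W)\asymp\|W-W_0\|_F^2+\sum_{i<j}\|P_i\Phi_{ij}P_j\|_F^2, \tag{7}
$$
*where $W_0$ is a nearest point of $\mathcal M$ and the $P_i$ are its projectors.*

*Proof.* Let $D_k=\sum_i\mu_k^i\Pi_i$. Let $C_k$ have off-diagonal blocks $\xi^{ij}_k\Phi_{ij}$ and zero diagonal blocks, and put $\Phi_{ii}=0$ and $\xi^{ii}=0$. Set
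$$
\Sigma_k=D_k+\tau C_k
$$
for a small $\tau>0$. Until the last paragraph of the proof, constants are independent of $\tau$ and $W_0$.

*Expansion.* Rotate $W$ and $W_0$ together so that the rows $w_a$ of $W_0$ are orthogonal, with $w_a\in E_{i(a)}$ and $\|w_a\|^2=s_{i(a)}$. Write
$$
\Delta=W-W_0=BW_0+\Delta^\perp,\qquad \Delta^\perp W_0^T=0,
$$
and denote the rows of $\Delta$ and $\Delta^\perp$ by $\delta_a$ and $\delta_a^\perp$. Put
$$
z_{ab}=\tau\,w_a^T\Phi_{i(a)i(b)}w_b,\qquad \varrho^2=\|z\|_F^2+\|\Delta\|_F^2 .
$$

We expand (3) about the diagonal matrices $T_k^0=W_0D_kW_0^T$. Each $w_a$ is an eigenvector of $D_k$, so $\Delta^\perp D_kW_0^T=0$. Therefore
$$
(T-T^0)_{ab}=Y_{ab}+O((\tau+\varrho)\varrho),\qquad Y_{ab}:=z_{ab}\,\xi^{i(a)i(b)}+B_{ab}t^{i(b)}+B_{ba}t^{i(a)} .
$$
The first-order term of the Taylor expansion in $T$ is exactly
$$
\sum_a\mathbb E\Big[\omega^{i(a)}\big(2\delta_a^TDw_a+2\tau\,\delta_a^TCw_a+\delta_a^T(D+\tau C)\delta_a\big)\Big].
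$$
The first two summands vanish by (4) and (5). The second-order term is $\frac12\sum_{a,b}h_{i(a)i(b)}((T-T^0)_{ab})$. Consequently,
$$
2G(W)-dv=\mathcal Q+O((\tau+\varrho)\varrho^2), \tag{8}
$$
where
$$
\mathcal Q=\sum_{a,b}\Big(\frac12h_{i(a)i(b)}(Y_{ab})-a_{i(a)i(b)}B_{ab}^2\Big)-\sum_{a,j}\frac{a_{i(a)j}}{s_j}\|\Pi_j\delta_a^\perp\|^2. \tag{9}
$$

*Negativity.* Group the terms $(a,b)$ and $(b,a)$. If $i(a)\ne i(b)$, their sum is the left side of (6) at $(z_{ab},B_{ab},B_{ba})$. If $i(a)=i(b)$, then $z_{ab}=0$, and (4) makes their sum a negative multiple of $(B_{ab}+B_{ba})^2$. Hence
$$
\mathcal Q\le-c\Big(\|z\|_F^2+\|B+B^T\|_F^2+\sum_a\|(I-\Pi_{i(a)})\delta_a^\perp\|^2\Big).
$$

The tangent space of $\mathcal M$ at $W_0$ is spanned by the matrices $AW_0$ with $A$ skew-symmetric and the matrices $\Delta^\perp$ with $\delta_a^\perp\in E_{i(a)}$. Since $W_0$ is a nearest point, $\Delta$ is normal to this space. So $\Pi_{i(a)}\delta_a^\perp=0$ and $B_{ab}s_{i(b)}=B_{ba}s_{i(a)}$. In particular, $B_{ab}$ and $B_{ba}$ have the same sign. It follows that $-\mathcal Q\asymp\varrho^2$.

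As $\|z\|_F=O(\tau)$, equation (8) gives $\delta,\tau_0>0$ such that $dv-2G(W)\asymp\varrho^2$ whenever $\|\Delta\|_F\le\delta$ and $\tau\le\tau_0$.

*Points far from $\mathcal M$.* At $\tau=0$, Proposition 1 shows that maximizers have block diagonal $W^TW$. For such matrices, $2G$ is a sum of at most $d$ terms $g_{\mu^i}(s)\le v$. So the maximum of $2G$ is $dv$, and it is attained exactly on $\mathcal M$. As $\tau\to0$, the objective converges uniformly on compact sets. It also tends to $-\infty$ at infinity, uniformly for small $\tau$. Thus, for small $\tau$, we have $2G<dv$ at all points at distance at least $\delta$ from $\mathcal M$.

Fix such a $\tau\le\tau_0$ with all $\Sigma_k\succ0$. Then $\|z\|_F^2=\tau^2\sum_{i\neq j}s_is_j\|P_i\Phi_{ij}P_j\|_F^2$, which gives (7). ∎

### A.4 Flat Orbits

The group $\mathcal O^d$ acts freely on matrices of rank $d$, so their quotient is an analytic manifold. Let $q\ge4$ be even. Call an orbit $\mathcal S\subseteq\mathcal W$ of rank $d$ *flat of order $q$* if some analytic chart $(x,y)$ of the quotient, centered at $\mathcal S$ and with $x$ scalar, satisfies
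$$
f\asymp x^q+\|y\|^2. \tag{10}
$$

**Lemma 4.** *Let the data be whitened and let $\mathcal S$ be flat of order $q$. The chart can be chosen so that, in addition to (10),*
$$
\operatorname{dist}(W,\mathcal W)\asymp|x|+\|y\|,\qquad \|\nabla G(W)\|_F\asymp|x|^{q-1}+\|y\|. \tag{11}
$$
*In this chart, gradient ascent with $0<\eta\le1/L_F$ induces an analytic map $\psi$ with $\psi(0)=0$ and $D\psi(0)=\mathrm{BlkD}(1,J)$, where $\|J\|<1$.*

*Proof.* Use the normal space to $\mathcal S$ at one of its points as a chart. The distance estimate holds there, and hence in every chart. By (10), the Hessian $H\succeq0$ of $f$ on this space has a one-dimensional kernel. Take orthogonal coordinates $(x,y)$ with $x$ along this kernel. Then $D\psi(0)=I-\eta H$ has the stated form.

The implicit function theorem solves $\partial_yf=0$ by an analytic curve $y=\bar y(x)=O(x^2)$. Replace $y$ by $y-\bar y(x)$, which leaves $D\psi(0)$ unchanged. With $\phi(x)=f(x,0)$, we now have
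$$
f\asymp\phi(x)+\|y\|^2,\qquad \|\partial_yf\|\asymp\|y\|,\qquad \partial_xf=\phi'(x)+O(\|y\|^2).
$$
Both $q$ and the vanishing order of $\phi$ equal the least $p$ for which $f\ge c\operatorname{dist}^p(\cdot,\mathcal S)$ locally. So $\phi$ vanishes to order $q$, which gives (10) and (11). ∎

## B Proofs in Section 2

### B.1 Proof of Theorem 1

We specify bilinear forms $u_i^T\Phi_{ij}u_j$, at most one for each pair of blocks, and apply Proposition 2. A *solution* is a family of projectors of total rank $d$ with $P_i\Phi_{ij}P_j=0$ for all $i\ne j$. If a solution exists, then $2G^*=dv$, and the orbits in $\mathcal W$ correspond exactly to the solutions.

In both systems below, the first coordinate axes of the blocks form a solution, and we let $\mathcal S$ be its orbit. Nearby lines are spanned by vectors $u_i=(1,\dots)$, and
$$
\|P_i\Phi_{ij}P_j\|_F\asymp|u_i^T\Phi_{ij}u_j| .
$$
The free entries of the $u_i$, together with normal coordinates to $\mathcal M$, form a chart of the quotient.

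We will find coordinates $(x,y)$ on these free entries in which the sum of the squared forms is comparable to $x^q+\|y\|^2$. By (7), $\mathcal S$ is then flat of order $q$. Whitening preserves flatness, and (11) gives the stated range of exponents.

**Case (i).** Take $m$ groups of four blocks and one terminal block with variable $e\in\mathbb R$. The vectors in a group are $a,b,c\in\mathbb R^2$ and $u\in\mathbb R^3$, with entries indexed from zero. Thus $d=4m+1$ and $n=9m+1$. Within each group, use the six forms
$$
a_0b_1-a_1b_0,\qquad b_0c_1-b_1c_0,\qquad a_0c_1-a_1c_0,
$$
$$
a_0u_1-a_1u_0,\qquad b_0u_2-b_1u_1,\qquad c_0(u_1+u_2)-c_1(u_0+u_1).
$$
Link each group to the next by $a_1^+u_0-a_0^+u_2$, where $a^+$ belongs to the next group. Link the last group to the terminal block by $eu_2$.

*Uniqueness.* Consider the subspaces $V_a,V_b,V_c,V_u$ of one group in a solution.

- If one of the first three is $\mathbb R^2$, then the other two vanish and $\dim V_u\le1$. The total dimension is at most three.
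- Otherwise, $j$ of the first three are lines and the rest vanish. These lines coincide and impose $\min\{j,2\}$ independent equations on $u$. The total dimension is at most $j+3-\min\{j,2\}$.

So each group has total dimension at most four, with equality only when all four subspaces are lines. Since the total rank is $4m+1$, every subspace is a line.

In each group, $b$ and $c$ are then parallel to $a$, and $u$ is parallel to $(a_0^2,a_0a_1,a_1^2)$. The terminal equation gives $a_1=0$ in the last group. The links $a_1^+a_0^2=a_0^+a_1^2$ propagate this to all earlier groups. Hence $\mathcal W=\mathcal S$.

*Order of vanishing.* Set all zeroth entries and $e$ equal to one. Let $x$ be the entry $a_1$ of the first group. Let $y$ collect, over all groups and links between groups, the residuals
$$
b_1-a_1,\qquad c_1-b_1,\qquad u_1-a_1,\qquad u_2-b_1u_1,\qquad a_1^+-u_2 .
$$
This change of coordinates is triangular. The third and sixth forms of each group vanish when $y=0$, so they are $O(\|y\|)$. The terminal form equals $x^{2^m}+O(\|y\|)$. The sum of squares is therefore comparable to $x^{2^{m+1}}+\|y\|^2$.

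**Case (ii).** Label the $3m$ blocks $A_i,B_i,C_i$, with $i\in\mathbb Z/m\mathbb Z$. The $L=m^2$ triangles $\{A_i,B_j,C_{i+j}\}$ are edge-disjoint. List them row by row in $(i,j)$, reversing direction after each row. Consecutive triangles then share a vertex.

Triangle $\ell$ has three variables $x_\ell,x_\ell',x_\ell''$, one stored at each of its vertices. Store $x_\ell$ at the vertex shared with triangle $\ell-1$, choosing arbitrarily when $\ell=1$. Place the other two so that the vertex shared with triangle $\ell+1$ stores $x_\ell$ or $x_\ell''$. The vector of a block consists of the entry $1$ followed by all variables stored there. Thus $n=3m+3m^2$.

On the three edges of triangle $\ell$, use
$$
x_\ell'-x_\ell,\qquad x_\ell''-x_\ell',\qquad x_{\ell+1}-x_\ell x_\ell'',\qquad\text{where }x_{L+1}:=0 .
$$
Each expression is a bilinear form in the vectors at the two ends of its edge. For the third, this holds because $x_{\ell+1}$ is stored at one of those ends.

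Let $x=x_1$, and let $y$ collect all residuals except the last. This is again a triangular change of coordinates. The last residual is $-x^{2^L}+O(\|y\|)$, so the sum of squares is comparable to $x^{2^{L+1}}+\|y\|^2$. ∎

**Proof of Remark 1.** For each class $k$, append an uncoupled block of dimension $r$ with profile $Ke_k$, and raise the feature dimension by $Kr$. Each $\Sigma_k$ now has rank $n+r$, so $n+r$ samples per class suffice.

The new profiles are regular by Lemma 1 and have a common value $v'$. Since $g_\mu(s)$ is strictly convex in $\mu$ for $s>0$, we have $v'>v$. At $\tau=0$, every maximizer therefore uses the new blocks in full. The quotient of the maximizer manifold by rotations is unchanged.

Equations (8) and (9) remain valid with $dv+Krv'$ in place of $dv$. The rows of $\Delta^\perp$ have no component in the new blocks. The additional terms of (9) involve separate variables and do not contain $z$. They are the Hessian form of $G$ at $\tau=0$ on a subspace normal to the maximizer manifold, so they are negative definite by Proposition 1. Thus $-\mathcal Q\asymp\varrho^2$ still holds, and the rest of the proof is the same. ∎

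### B.2 Proof of Theorem 2

After whitening, $\pi_1\Sigma_1+\pi_2\Sigma_2=I$. The covariances therefore commute, and their profiles are regular by Lemma 1. Proposition 1 gives quadratic growth.

The passage to an error bound is standard (Rebjock and Boumal, 2024). Let $W_0\in\mathcal W$ be nearest to $W$, and put $\Delta=W-W_0$. For small $\Delta$, Taylor expansion at $W_0$ gives
$$
\langle\nabla f(W),\Delta\rangle=2f(W)+O(\|\Delta\|_F^3)\ge c\|\Delta\|_F^2 .
$$
Hence $\|\nabla G(W)\|_F\ge c\operatorname{dist}(W,\mathcal W)$. ∎

### B.3 Proof of Theorem 3

Put $B_k=(I+W\Sigma_kW^T)^{-1}$ for $0\le k\le K$. Then
$$
\nabla G=(B_0-\lambda I)W\Sigma_0-\sum_{k=1}^K\pi_kB_kW\Sigma_k,\qquad z:=\operatorname{tr}(\nabla G\,\nabla G^T).
$$
These expressions are rational in $W$. Extend them to complex $W$, without conjugation. Let $\mathcal T$ be the set of $(W,\nu)\in\mathbb C^{d\times n}\times\mathbb C$ for which all $B_k$ exist and $\nabla z=\nu\nabla G$.

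**Step 1: Counting components.** Differentiation shows that $\nabla z$ is a sum of terms $AW\Lambda$. Here $\Lambda$ is a product of at most two covariances. The $d\times d$ matrix $A$ is a polynomial, of absolutely bounded degree, in the $B_k$ and the matrices $W\Lambda'W^T$ for such products $\Lambda'$.

Fix $z_0\in\mathbb C$ and regard the $B_k$ as additional variables. The fiber $\mathcal T\cap\{z=z_0\}$ is homeomorphic to the zero set of
$$
\sum_{k=0}^K\|B_k(I+W\Sigma_kW^T)-I\|_F^2+|z-z_0|^2+\|\nabla z-\nu\nabla G\|_F^2 ,
$$
where the norms are Hermitian. This is a real polynomial of absolutely bounded degree in the real and imaginary parts of
$$
\nu,\qquad B_k,\qquad W\Lambda W^T,\qquad W\Lambda\overline W^T,
$$
with $\Lambda$ ranging over products of at most four covariances. These are $O(K^4d^2)$ polynomials of degree at most two in $O(dn+Kd^2)$ real variables. By Fact 2, the fiber has at most $D=(Kdn)^{CK^4d^2}$ connected components.

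**Step 2: Counting multipliers.** Partition $\mathcal T$ into finitely many smooth, locally closed complex subvarieties. On each of them, $dz=\nu\,dG$, where $dG$ is a closed holomorphic form. Taking the exterior derivative gives $d\nu\wedge dG=0$, and so $d\nu\wedge dz=0$.

The image of $(z,\nu):\mathcal T\to\mathbb C^2$ is therefore a constructible set of dimension at most one. For all but finitely many $z_0$, the function $\nu$ thus takes finitely many values on the fiber. It is then constant on each connected component, so it takes at most $D$ values.

**Step 3: A curve of minimal gradients.** By the Łojasiewicz gradient inequality and compactness, all small positive values of $f$ are regular values. Consider the real points that minimize $z$ on one of these level sets. They form a bounded subanalytic set that accumulates at $\mathcal W$. Curve selection (Hironaka, 1973; see also Bierstone and Milman, 1988) gives a curve $W(u)$, analytic near zero, that lies in this set for $u>0$ and has $W(0)\in\mathcal W$.

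After reparameterization,
$$
z(W(u))=u^a,\qquad f(W(u))=cu^b(1+O(u))
$$
for positive integers $a,b$. The curve meets every small level, so
$$
\|\nabla G\|_F\ge cf^{a/(2b)}\quad\text{near }\mathcal W. \tag{12}
$$
Also $|df/du|\le C\sqrt z$, which gives $2b>a$.

The Lagrange multiplier rule shows that $(W(u),\nu(u))\in\mathcal T$ for small $u>0$, where
$$
\nu(u)=-\frac{dz/du}{df/du}=-c'u^{a-b}(1+O(u)),\qquad c'>0 .
$$
By analytic continuation, this also holds for small complex $u\ne0$. For small $z_0>0$, the $a$ solutions of $u^a=z_0$ give at least $a'=a/\gcd(a,b)$ distinct values of $\nu$. Step 2 yields $a'\le D$. Since $b/a>1/2$ has denominator $a'$,
$$
\frac a{2b}\le\frac{a'}{a'+1}\le\frac D{D+1}.
$$

**Step 4: The error bound.** By (12), $\|\nabla G\|_F\ge cf^{D/(D+1)}$ on a small sublevel set of $f$. Along the gradient flow, $f^{1/(D+1)}$ therefore decreases at a rate bounded below per unit of length. The flow converges to $\mathcal W$, and
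$$
\operatorname{dist}(W,\mathcal W)\le Cf(W)^{1/(D+1)}\le C'\|\nabla G(W)\|_F^{1/D}.\qquad∎
$$

### B.4 Proof of Corollary 1

Use the chart of Lemma 4 and put $\beta=\|J\|$. Choose $\zeta>0$ with
$$
\beta+4\zeta<1,\qquad \beta+\zeta<(1-2\zeta)^{q-1}.
$$
Work in a ball about zero on which $\|D\psi-D\psi(0)\|\le\zeta$. We have $f(W^{t+1})\le f(W^t)-\frac\eta2\|\nabla G(W^t)\|_F^2$. By (10) and continuity of $\psi$, a sufficiently small open sublevel set $\mathcal U$ of $f$ in this ball is invariant.

**Upper bound.** On $\mathcal U$, equations (10) and (11) give $f_{t+1}\le f_t-cf_t^{2-2/q}$, where $f_t=f(W^t)$. Hence $f_t=O(t^{-q/(q-2)})$ and $\operatorname{dist}(W^t,\mathcal S)=O(t^{-1/(q-2)})$. In particular, the event in the corollary has positive probability, and it occurs exactly when the iterates enter $\mathcal U$.

**Almost every trajectory enters a cone.** We use the standard cone argument from invariant manifold theory. Suppose two points of $\mathcal U$ differ by $(\delta x,\delta y)$ with $\|\delta y\|\le|\delta x|$. Their images differ by $(\delta x^+,\delta y^+)$ with
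$$
|\delta x^+|\ge(1-2\zeta)|\delta x|,\qquad \|\delta y^+\|\le(\beta+2\zeta)|\delta x|\le|\delta x^+|. \tag{13}
$$
Taking one point to be zero shows that $\mathcal C=\{(x,y)\in\mathcal U:\ x\ne0,\ \|y\|\le|x|\}$ is invariant.

A trajectory in $\mathcal U$ that never enters $\mathcal C$ satisfies $|x_t|\le\|y_t\|$ and $\|y_{t+1}\|\le(\beta+2\zeta)\|y_t\|$. Since $\beta+2\zeta<1-2\zeta$, inequality (13) shows that two distinct such trajectories cannot start with the same $y$. By Fubini's theorem, their starting points form a null set in the chart, and hence in $\mathbb R^{d\times n}$.

The gradient ascent map is analytic and has the invertible derivative $(1-\eta\lambda)I$ at $W=0$. It is thus a local diffeomorphism outside a null set, so preimages of null sets are null. Almost every trajectory that enters $\mathcal U$ therefore enters $\mathcal C$.

**Lower bound in the cone.** By (11), $\psi(x,0)=(x,0)+O(|x|^{q-1})$. Comparing $\psi(x,y)$ with this point gives
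$$
\|y^+\|\le(\beta+\zeta)\|y\|+C|x|^{q-1},\qquad |x^+|\ge|x|-\zeta\|y\|-C|x|^{q-1}.
$$
In $\mathcal C$ we also have $|x^+|\ge(1-2\zeta)|x|$. The ratio $\rho_t=\|y_t\|/|x_t|^{q-1}$ therefore satisfies
$$
\rho_{t+1}\le\frac{(\beta+\zeta)\rho_t+C}{(1-2\zeta)^{q-1}},
$$
so it is bounded. Thus $|x_{t+1}|\ge|x_t|-C'|x_t|^{q-1}$.

Since $x_t\to0$, this gives $|x_{t+1}|^{2-q}\le|x_t|^{2-q}+C''$ for large $t$. Hence $|x_t|\ge ct^{-1/(q-2)}$, and (10) and (11) give both lower bounds. ∎

## C Auxiliary Results

**Fact 1** (Tu et al., 2016, Lemma 5.4). *For $U,V\in\mathbb R^{n\times r}$ with $\sigma_r(V)>0$,*
$$
\min_{Q\in\mathcal O^r}\|U-VQ\|_F^2\le\frac{\|UU^T-VV^T\|_F^2}{2(\sqrt2-1)\,\sigma_r(V)^2}.
$$

**Fact 2** (Basu et al., 2010, Corollary 1.6 of the arXiv version). *Let $Q:\mathbb R^\ell\to\mathbb R^k$ have polynomial components of degree at most two, and let $p$ be a real polynomial of degree at most $e$ on $\mathbb R^k$. The sum of the Betti numbers of $\{p\circ Q=0\}$, and hence its number of connected components, is at most $\ell^2\big(C(\ell+k+1)\ell e\big)^{3k}$ for an absolute constant $C$.*
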